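# The Rank and Error of Robust and Stable Principal Component Pursuit under Dense Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust and stable principal component pursuit (RPCP and SPCP) split a data matrix into a low-rank part and a sparse part. We ask how their optimal solutions divide dense noise between these two parts. For an incoherent low-rank matrix with i.i.d. symmetric errors, we determine the limiting distributions of the recovery error and of the recovered singular values from three scalar equations. There is an explicit threshold for the noise tolerance $\delta$. Above it, the mean absolute error vanishes and the recovered rank is $o(n)$. Below it, the rank is proportional to $n$. For very tall matrices, such as videos, with the standard weight and $\delta=0$, almost all of the noise goes to the sparse part. Nevertheless, the low-rank part acquires about $0.644\,n$ spurious singular values, whatever the level and distribution of the noise.

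## 1. Introduction

Robust principal component analysis seeks a low-rank matrix $L^0$ from data $D=L^0+S^0+N^0\in\mathbb R^{m\times n}$, $m\ge n$, where $S^0$ contains gross errors and $N^0$ is dense noise. The usual convex model is the SPCP problem [23]
$$
\min_{L,S}\{\|L\|_*+\xi\|S\|_1:\ \|L+S-D\|_F\le\delta\},\tag{1.1}
$$
with the standard weight $\xi=1/\sqrt m$. The case $\delta=0$ is the RPCP problem [4, 6].

Aybat, Goldfarb and Ma [2] applied (1.1) to a noisy video with $m=25344$ and $n=201$. They noticed that nearly all of the noise was assigned to $S$. They also reported that two solvers returned matrices $L$ of rank 1 and rank 84. This raises a question about the model itself: *how much noise does an exact solution of (1.1) put into $L$, and what is its rank?*

We let $n\to\infty$ with
$$
n/m\to\gamma\in(0,1],\qquad \delta/\sqrt{mn}\to d,\qquad 1/\xi=\Lambda:=\lambda\sqrt m,\qquad 0<\lambda<s_+:=1+\sqrt\gamma .
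$$
The standard weight is $\lambda=1$. We make two assumptions.

**(A1)** The entries of $E:=S^0+N^0$ are independent copies of a fixed random variable $e$ with $\mathbb E|e|<\infty$ and an even, continuous, positive density $f$.

**(A2)** $L^0$ is deterministic, and its compact SVD $U\Sigma V^\top$ satisfies $\|UV^\top\|_\infty^2=o(1/(m\log m))$.

Assumption (A1) covers Gaussian noise plus any fraction of symmetric integrable outliers. Assumption (A2) follows from the incoherence and rank conditions of [4], and it places no restriction on $\Sigma$.

Let $\psi(y)=\max\{-1,\min\{y,1\}\}$, and let $g\sim\mathcal N(0,1)$ be independent of $e$. Let $s\in[1-\sqrt\gamma,s_+]$ be such that $s^2$ has the Marchenko–Pastur law with ratio $\gamma$ and mean one. For unknowns $\theta>0$, $c>0$ and $\tau\ge0$, put
$$
\begin{gathered}
z=\psi\Big(\frac{e-\tau g}{c}\Big),\quad w=\lambda\psi\Big(\frac s\theta\Big),\quad \zeta=(\mathbb Ez^2)^{1/2},\quad p=\mathbb P(|z|<1),\quad \alpha=\mathbb E[s(s-\theta)_+],\\
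\kappa=c/p,\qquad b=\alpha\kappa,\qquad h=c-b,\qquad \sigma=\kappa\,\mathbb E[sw].
\end{gathered}
$$
The three equations are
$$
\mathbb Ew^2=\zeta^2,\qquad (\mathbb E[gz])^2+(\mathbb E[sw])^2=\zeta^2,\tag{1.2}
$$
$$
h\zeta=d.\tag{1.3}
$$
Finally, define $h_c$ and $d_c$ by
$$
\mathbb E\psi(e/h_c)^2=(\lambda/s_+)^2,\qquad d_c=\lambda h_c/s_+ .
$$

**Theorem 1.1.** *Assume (A1), (A2) and $0\le d<(\mathbb Ee^2)^{1/2}\le\infty$. Then (1.2)–(1.3) has a unique solution. If $d<d_c$, then $\theta<s_+$ and $\tau>0$. If $d\ge d_c$, then $\theta\ge s_+$ and $\tau=b=0$. For any optimal solutions $(\hat L,\hat S)$ of (1.1), the following limits hold in probability.*

1. *The empirical law of the pairs $(E_{ij},\hat L_{ij}-L^0_{ij})$ converges in Wasserstein-1 distance to the law of $(e,\tau g+bz)$. In particular, $\|\hat L-L^0\|_1/(mn)\to\mathbb E|\tau g+bz|$.*
2. *The empirical law of the singular values of $\hat L/\sqrt m$ converges weakly to the law of $\sigma(s-\theta)_+$. In particular, $\operatorname{rank}(\hat L)/n\ge\mathbb P(s>\theta)-o_P(1)$.*
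3. *If $d>0$, then $\operatorname{rank}(\hat L)/n\to\mathbb P(s>\theta)$ and $\|\hat S\|_0/(mn)\to1-p$.*

For tall matrices, the noise distribution enters only through $f(0)$.

**Corollary 1.2.** *Let $\lambda=1$ and $d=\sqrt\gamma\,\bar\delta$, so that $\delta/n\to\bar\delta$. Let $x$ have the semicircle law on $[-1,1]$. As $\gamma\to0$, we have $d_c/\sqrt\gamma\to3/(2f(0))$. For $0\le\bar\delta<3/(2f(0))$, let $t\in(-1,1)$ solve*
$$
3t+2\,\mathbb E(x-t)_+=2f(0)\bar\delta .\tag{1.4}
$$
*Then*
$$
\mathbb P(s>\theta)\to\mathbb P(x>t),\qquad \gamma^{-1}\,\mathbb E(\tau g+bz)^2\to\frac{\mathbb E(x-t)_+^2}{4f(0)^2}.
$$
*For $\bar\delta=0$, the first limit is $0.644\ldots$ for every $f$.*

Earlier analyses of (1.1) and related programs give upper bounds on the error. Zhou et al. [23] assume $\delta\ge\|N^0\|_F$, and Zhang et al. [22] obtain similar stability for a square-root formulation. Chen et al. [7] and d'Orsi et al. [9] obtain optimal or nearly optimal rates when the nuclear norm penalty dominates the spectral norm of the noise. None of these results identifies a limit or applies below the threshold. Exact limits are known for the quadratic loss [8], whose minimizer has a closed form.

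The work closest to ours in technique studies iterations that alternate entrywise and spectral maps. He et al. [11] conjectured a Gaussian description of such an iteration for rotationally invariant signals. Yun and Dudeja [21] proved it for estimators with three steps. Our Lemma 3.1 is a statement of this kind for any number of steps, but without a signal of extensive rank.

Analyzing an optimum through an auxiliary iteration is an idea of Bayati and Montanari [3]. Our iteration uses the orthogonality principle of [16, 19], whose relation to Peaceman–Rachford splitting is discussed in [17].

**Our contribution.** We give what appears to be the first exact description of the optimal solutions of (1.1) under dense noise. The main difficulty is that the problem is not strongly convex, so an approximate solution need not be close to an exact one. We overcome this by perturbing the problem so that each fitted entry is monotone in its own observation.

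**Organization.** Section 2 introduces a smoothed problem and studies the scalar equations. Section 3 constructs a candidate solution, and Section 4 shows that it is nearly optimal. Section 5 shows that every nearly optimal solution is close to the candidate and proves Theorem 1.1. Section 6 proves Corollary 1.2 and reports numerical values.

## 2. Smoothing Technique and the Scalar Equations

### 2.1. Notation

Scalar functions act on matrices entrywise, and $\operatorname{av}$ denotes the average of the entries. "With high probability" (w.h.p.) means with probability tending to one. We use the normalizations
$$
|X|_1=\frac{\|X\|_1}{mn},\quad |X|_2=\frac{\|X\|_F}{\sqrt{mn}},\quad |X|_*=\frac{\|X\|_*}{n\sqrt m},\quad |X|_{\rm op}=\frac{\|X\|}{\sqrt m},\quad (X,Y)=\frac{\langle X,Y\rangle}{mn}.
$$
Thus $|X|_1,|X|_*\le|X|_2\le|X|_{\rm op}$ and $(X,Y)\le|X|_{\rm op}|Y|_*$.

Write $X_\perp=(I-UU^\top)X(I-VV^\top)$ and $X_T=X-X_\perp$. By (A2), $r:=\operatorname{rank}L^0=\|UV^\top\|_F^2=o(n/\log m)$. Likewise, every row of $U$ and $V$ has squared norm $o(1/\log m)$.

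By (A1), we may write $E=q(\Gamma)$, where $\Gamma$ is a standard Gaussian matrix and $q$ is odd, increasing and $C^1$. Lipschitz constants refer to the Frobenius norm. Put $\omega(\mathcal T)=\mathbb E\sup_{M\in\mathcal T}(\Gamma,M)$. We use the following standard facts [15, 18].

**(G1)** A $K$-Lipschitz function of $\Gamma$ deviates from its mean by more than $t$ with probability at most $2\exp(-t^2/2K^2)$.

**(G2)** A 1-Lipschitz map does not increase $\omega$ (Sudakov–Fernique). A set $\mathcal T$ has an $\epsilon$-net for $|\cdot|_2$ of size at most $\exp(Cmn\,\omega(\mathcal T)^2/\epsilon^2)$ (Sudakov).

**(G3)** If $F$ is an odd $K$-Lipschitz matrix map, then $\mathbb E\sup_{M\in\mathcal T}(F(\Gamma),M)\le2K\omega(\mathcal T)$.

Fact (G3) follows from (G2) and the Maurey–Pisier inequality $\mathbb E\phi(F(\Gamma))\le\mathbb E\phi(\frac\pi2F'(\Gamma)\Gamma')$, where $\phi$ is convex and $\Gamma'$ is an independent copy of $\Gamma$. Since $\mathbb E|\Gamma|_{\rm op}\le2$ and $\mathbb E\|\Gamma_T\|_\infty\to0$, it gives
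$$
\mathbb E|F(\Gamma)|_{\rm op}\le4K,\qquad \mathbb E\|F(\Gamma)_T\|_\infty=K\cdot o(1).\tag{2.1}
$$

### 2.2. The smoothed problem

For $h\ge0$, let $\ell_h(y)=\max_{|u|\le1}(uy-hu^2/2)$. In terms of the error $X=L-L^0$, define
$$
J(X)=|L^0+X|_*-|L^0|_*,\qquad \Phi(X)=\lambda J(X)+\operatorname{av}\ell_h(E-X).
$$
We will see that solutions of (1.1) nearly minimize $\Phi$ when $h\zeta=d$.

The subgradient inequality for the nuclear norm gives
$$
\lambda J(X)\ge(\Lambda UV^\top,X)+\lambda|X_\perp|_* .\tag{2.2}
$$
Since $\|\Lambda UV^\top\|_\infty\to0$, for large $n$ we have
$$
\Phi(X)\ge\lambda|X_\perp|_*+\tfrac12|X|_1-|E|_1-h.\tag{2.3}
$$

### 2.3. Solving the scalar equations

By the equality case of Cauchy–Schwarz, a solution of (1.2) has $\tau=0$ if and only if $\theta\ge s_+$. These solutions are exactly
$$
\tau=b=0,\qquad c=h\ge h_c,\qquad \theta=\lambda/\zeta.\tag{2.4}
$$
Call a solution of (1.2) *accessible* if it is a limit of solutions with the same $h$ and with weights $\lambda_k<\lambda$, $\lambda_k\to\lambda$.

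**Lemma 2.1.**

*(a) If $\theta\le s_+$ and $\mathbb Ew^2<1$, then (1.2) determines $(c,\tau)$ uniquely, as a continuous function of $(\theta,\lambda)$.*

*(b) Every value $h\ge0$ is attained by an accessible solution.*

*(c) For $0\le d<(\mathbb Ee^2)^{1/2}$, the system (1.2)–(1.3) has a solution that satisfies $\theta<s_+$ if and only if $d<d_c$.*

*Proof.* (a) If $y\ge0$ has a density and $\mathbb Ey^2=1$, then
$$
\mathbb E[y\psi(y/\theta)]\ge\mathbb Ey\cdot(\mathbb E\psi(y/\theta)^2)^{1/2}.\tag{2.5}
$$
Indeed, the ratio of the two sides tends to one as $\theta\to0$. Its derivative has the sign of $\mathbb E[y^2;y\le\theta]\,\mathbb E(y-\theta)_+\ge0$.

Put $u_\tau=(e-\tau g)/(1+\tau)$ and $u_\infty=-g$. Their laws are atomless, have full support, and are continuous in $\tau\in[0,\infty]$. Hence, for $\zeta\in(0,1)$, there is a unique $c'$ such that $z_\tau=\psi(u_\tau/c')$ has second moment $\zeta^2$. This $c'=c/(1+\tau)$ is continuous in $(\zeta,\tau)$. By compactness,
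$$
\zeta\to1\quad\Longrightarrow\quad c/(1+\tau)\to0\ \text{ and }\ p\to0,\quad\text{uniformly in }\tau.\tag{2.6}
$$

Among variables $z'$ with $|z'|\le1$ and $\mathbb Ez'^2=\zeta^2$, the variable $z_\tau$ uniquely maximizes $\mathbb E[z'(e-\tau g)]$. Adding the optimality inequalities for two values of $\tau$ shows that $-\mathbb E[gz_\tau]$ is strictly increasing. It starts at zero, and by (2.5) its limit is at least $\zeta\sqrt{2/\pi}$.

Hölder's inequality gives $\mathbb Es\ge(\mathbb Es^4)^{-1/2}=(1+\gamma)^{-1/2}$. So by (2.5), the value of $|\mathbb E[gz]|$ required by (1.2) is at most $\zeta/\sqrt2<\zeta\sqrt{2/\pi}$. This proves (a).

(b), (c) At $\theta=s_+$ we have $h=h_c$ and $h\zeta=d_c$. We claim that $h=c(1-\alpha/p)$ is negative at some $\theta_0<s_+$.

- If $\lambda\ge1$, decrease $\theta$ so that $\zeta\to1$. Then $p\to0$, while $\alpha$ increases.
- If $\lambda<1$, let $\theta\to0$. Then $\alpha\to1$, while the construction in (a) shows that $p$ has a limit less than one.

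The intermediate value theorem now gives (c) for $d<d_c$.

Let $0\le h\le h_c$. Since $h_c$ increases when $\lambda$ decreases, each weight slightly below $\lambda$ has a solution with this $h$ and with $\theta\in[\theta_0,s_+]$. A convergent subsequence gives (b).

For $h>h_c$ in (b), or $d\ge d_c$ in (c), use (2.4). There (1.3) reads $\mathbb E\min\{e^2,h^2\}=d^2$. ∎

## 3. Alternating Linearization Method for the Noise Matrix

Fix a solution of (1.2) with $h\ge0$, so that $\alpha\le p<1$, and put $a=\kappa-b>0$. Gaussian integration by parts and the identity $\mathbb E[sw]=\lambda(1-\alpha)/\theta$ give
$$
\kappa\,\mathbb E[gz]=-\tau,\qquad \sigma^2+\tau^2=\kappa^2\zeta^2,\qquad \sigma\theta=a\lambda.\tag{3.1}
$$
Let $\Pi$ be the projection onto $\{|W|_{\rm op}\le\lambda\}$, and define
$$
F_1(G)=G+\kappa\psi((E-G)/c),\qquad F_2(Y)=Y-\kappa\Pi(Y/a).
$$
Alternating these maps is the symmetric alternating linearization scheme of [2], with two proximal parameters $a$ and $b$, applied to $\Lambda\|X\|_*+\sum\ell_h(E-X)$. We use it only as a proof device.

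For a sequence of random matrices, put $[\![A]\!]=\limsup_n(\mathbb E|A|_2^2)^{1/2}$, and write $A\approx B$ if $[\![A-B]\!]=0$. This seminorm is complete, because a sufficiently slow diagonal of a Cauchy sequence is a limit of it. If $[\![A]\!]=[\![A']\!]>0$, define their *correlation* $\rho$ by $[\![A-A']\!]^2=2(1-\rho)[\![A]\!]^2$.

Call $A$ *tame* if it is a $[\![\cdot]\!]$-limit of sequences $F(\Gamma)$, where each $F$ has a Lipschitz constant independent of $n$ and commutes with signed permutations of rows and columns. By (G1), for every $\epsilon>0$ one of these maps satisfies $|A-F(\Gamma)|_2\le\epsilon$ w.h.p.

A *diagram* is a finite simple bipartite graph with row and column vertices and one root of each kind. It must be connected and remain connected when either root is deleted. Each edge $xy$ carries a bounded function $\varphi_{xy}$ with $\mathbb E\varphi_{xy}(e)=0$. If there are $k$ non-root vertices, the matrix of the diagram has $(i,j)$ entry
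$$
m^{-k/2}\sum_\iota\prod_{xy}\varphi_{xy}(E_{\iota(x)\iota(y)}).
$$
Here $\iota$ ranges over injective labelings by rows and columns that send the roots to $i$ and $j$.

A diagram is *long* if its roots are nonadjacent and its other vertices induce a connected graph. It is *wide* if no non-root vertex separates its roots. Let $\mathcal G$ and $\mathcal Y$ be the closed linear spans of the matrices of long and of wide diagrams, respectively. A single edge is wide, so $\mathcal Y$ contains every centered square-integrable entrywise function of $E$.

**Lemma 3.1.**

*(a) Let $G,G'\in\mathcal G$ have seminorm $\tau>0$ and correlation $\rho$. At a uniformly random position, $(E_{ij},G_{ij},G'_{ij})$ converges in law to $(e,\tau g,\tau g')$, and the second moments of the last two coordinates converge. Here $(g,g')$ is a standard Gaussian pair with correlation $\rho$, independent of $e$.*

*Suppose that $\varphi$ is Lipschitz on $\mathbb R^2$, $\varphi(\cdot,0)$ is bounded, and $\mathbb E\varphi(e,\tau g)=\mathbb E[g\varphi(e,\tau g)]=0$. Then $\varphi(E,G)\in\mathcal Y$.*

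*(b) Let $Y,Y'\in\mathcal Y$ have seminorm $\sigma>0$ and correlation $\rho$. The mean singular value distribution of $Y/\sqrt m$ converges in Wasserstein-2 distance to the law of $\sigma s$.*

*Suppose that $F$ is Lipschitz uniformly in $n$ and replaces each singular value $\sqrt m\,\sigma y$ by $\sqrt m\,\chi(y)$, where $\mathbb E[s\chi(s)]=0$. Then $F(Y)\in\mathcal G$ and*
$$
[\![F(Y)-F(Y')]\!]^2=2\sum_{k\ge3}\chi_k^2(1-\rho^k),\tag{3.2}
$$
*where the square-summable coefficients $\chi_k$ depend only on $\chi$ and $\gamma$.*

*Proof.* The proof is in Appendix A. ∎

**Theorem 3.2.** *There is a tame $G\in\mathcal G$ with $[\![G]\!]=\tau$ and $F_2(F_1(G))\approx G$. It can be chosen so that each $G_{ij}$ is a function of the entries of $E$ other than $E_{ij}$.*

*Proof.* Apply Lemma 3.1, with $\chi(s)=\sigma s-\kappa w$ for $F_2$. By (1.2) and (3.1), $F_1$ maps the sphere of radius $\tau$ in $\mathcal G$ into the sphere of radius $\sigma$ in $\mathcal Y$, and $F_2$ maps the latter sphere into the former. If $\tau=0$, then $F_1(0)\in\mathcal Y$ directly, and $G=0$ works. So assume $\tau>0$.

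For standard Gaussian vectors $\Gamma,\Gamma'$ with correlation $\rho$, the Hermite expansion gives
$$
\mathbb E\|F(\Gamma)-F(\Gamma')\|^2\le2(1-\rho)\,\mathbb E\|F'(\Gamma)\|_F^2.\tag{3.3}
$$
The entrywise derivative of $F_1$ is $1-\mathbf 1_{|z|<1}/p$. Therefore
$$
[\![F_1(G)-F_1(G')]\!]^2\le\frac{1-p}{p}\,[\![G-G']\!]^2.
$$

The Jacobian of $F_2$ is $(P-\alpha I)/(1-\alpha)$, where $P$ is the Jacobian of singular value shrinkage at level $a\Lambda$. Shrinkage is a proximal map, so $P$ is symmetric and $0\preceq P\preceq I$. For Gaussian $Y$ of variance $\sigma^2$, integration by parts gives $\mathbb E\operatorname{tr}P/(mn)\to\alpha$.

Correlated Gaussian pairs can be realized in $\mathcal Y$ as entrywise functions of $E$. Apply (3.2) and (3.3) to such a pair, use $P^2\preceq P$, and let $\rho\uparrow1$. This gives $\sum k\chi_k^2\le\sigma^2\alpha/(1-\alpha)$. Now $1-\rho^k<k(1-\rho)$ for $\rho<1$ and $k\ge3$. So for any $Y\not\approx Y'$ on the sphere in $\mathcal Y$,
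$$
[\![F_2(Y)-F_2(Y')]\!]^2<\frac{\alpha}{1-\alpha}\,[\![Y-Y']\!]^2 .
$$

By Lemma 3.1, $F_2\circ F_1$ changes a distance $y\in[0,2\tau]$ to $\phi(y)$ for a continuous function $\phi$. Since $\alpha\le p$, we have $\phi(y)<y$ for $y>0$. Hence the iterates of $\phi$ tend to zero uniformly. The orbit of $F_2(\sigma\Gamma)$ is therefore Cauchy, and its limit is a fixed point.

Both maps preserve tameness. For $F_1$, clip $E$ at a large level $R$. This makes it Lipschitz in $\Gamma$ and changes the output by at most $2\kappa\,\mathbb P(|e|>R)^{1/2}$.

Finally, represent $G$ by a slow diagonal of finite combinations of long diagrams. Their $(i,j)$ entries do not involve $E_{ij}$. ∎

With this $G$, define the tame matrices
$$
Z=\psi((E-G)/c),\quad X^*=G+bZ,\quad Y=G+\kappa Z,\quad W=\Pi(Y/a),\quad \bar X=Y-aW.
$$
They satisfy
$$
Z\approx W,\qquad X^*\approx\bar X,\qquad Z\in\partial\ell_h(E-X^*),\qquad W\in\Lambda\,\partial\|\bar X\|_*.\tag{3.4}
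$$
By Lemma 3.1 and (G1), the following empirical laws converge in probability in Wasserstein-1 distance:

- the entries of $(E,Z,X^*)$, to $(e,z,\tau g+bz)$;
- the singular values of $W/\sqrt m$, to $w$;
- the singular values of $\bar X/\sqrt m$, to $\sigma(s-\theta)_+$.

Put $\nu=\sigma\mathbb E(s-\theta)_+$ and $v=\mathbb E[ez]-h\zeta^2/2$. We have $(W,\bar X)=\lambda|\bar X|_*$ and, entrywise, $\ell_h(E-X^*)=Z(E-X^*)-hZ^2/2$. Hence
$$
(Z,X^*)=\lambda\nu+o_P(1),\qquad J(X^*)\le\nu+o_P(1),\qquad \Phi(X^*)\le v+o_P(1).\tag{3.5}
$$

## 4. Dual Certificates for the Smoothed Problem

The relation $Z\approx W$ does not yet certify optimality, because a competitor may have a very large Frobenius norm. We first correct $Z$ to an exactly feasible dual matrix.

**Lemma 4.1.** *For each $\epsilon\in(0,1)$ there is a matrix $W^\epsilon=(W^\epsilon)_\perp$ with $|W^\epsilon|_2\le1$ that is an odd function of $\Gamma$, Lipschitz uniformly in $n$. With $Z^\epsilon=W^\epsilon+\Lambda UV^\top$, it satisfies w.h.p.*
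$$
|W^\epsilon|_{\rm op}\le\lambda,\quad \|Z^\epsilon\|_\infty\le1,\quad |W^\epsilon-Z|_2\le\epsilon,\quad (E,Z^\epsilon)-\tfrac h2|Z^\epsilon|_2^2\ge v-\epsilon.
$$

*Proof.* Choose an odd $K$-Lipschitz $A(\Gamma)$ with $|A-Z|_2\le\epsilon/4$ w.h.p. Choose $\mu\to0$ so slowly that $|Z-W|_2^2/\mu=o_P(1)$. Let
$$
C=\arg\min_{\|M\|_\infty\le1}\big\{|M-A|_2^2+\mu^{-1}|M-\Pi M|_2^2\big\},\qquad Q=C-\Pi C.
$$
Comparison with $M=Z$ gives $|C-A|_2\le\epsilon/4+o_P(1)$.

The matrix $A-C-Q/\mu$ is normal to the cube at $C$. Normal cones are monotone and $I-\Pi$ is firmly nonexpansive. So for two inputs $A,A'$,
$$
(A-A',C-C')\ge|C-C'|_2^2+\mu^{-1}|Q-Q'|_2^2.
$$
Thus $C$ and $Q$ are odd functions of $\Gamma$ with Lipschitz constants at most $K$ and $K\sqrt\mu$. By (2.1), $|Q|_{\rm op}=o_P(1)$ and $\|C_T\|_\infty=o_P(1)$.

Therefore $W^\epsilon=(1-\epsilon/4)C_\perp$ satisfies the first three inequalities. The fourth follows from the integrability of $e$ if the construction is run with a smaller $\epsilon$. ∎

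For $|u|\le1$, define
$$
\mathcal B(y,u)=\ell_h(y)+\tfrac h2u^2-yu=\max_{|u'|\le1}\big\{(u'-u)(y-hu)-\tfrac h2(u'-u)^2\big\}\ge0.\tag{4.1}
$$
By (2.2) and Lemma 4.1, w.h.p. every $X$ satisfies
$$
\Phi(X)\ge v-\epsilon+\big[\lambda|X_\perp|_*-(W^\epsilon,X_\perp)\big]+\big[\operatorname{av}\mathcal B(E-X,Z^\epsilon)\big].\tag{4.2}
$$
Both brackets are nonnegative. Together with (3.5), this gives $\min\Phi=v+o_P(1)$.

Call a random sequence $X$ *near-optimal* if $\Phi(X)\le\min\Phi+o_P(1)$. The next lemma shows that the entries of such an $X$, and the singular values of $X_\perp/\sqrt m$, are uniformly integrable.

**Lemma 4.2.** *Let $X$ be near-optimal. For each $\epsilon>0$ there is an $R$ such that, w.h.p., some matrices $A,A'$ with $|A|_2,|A'|_2\le R$ satisfy $|X_\perp-A|_*+|X-A'|_1\le\epsilon$.*

*Proof.* By (2.3), w.h.p. $|X|_1,|X_\perp|_*\le C_0$ for a constant $C_0$. Let $K$ be the Lipschitz constant of $W^\epsilon$, and fix an integer $k_0\ge4KC_0/\epsilon$. We will choose powers of two $1=\eta_0>\dots>\eta_{k_0}$ and levels $R_k$, in the order $R_0,\eta_1,R_1,\eta_2,\dots$.

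Order the singular values of $X_\perp$ decreasingly. For some $k<k_0$, the part $M$ of its SVD with indices in $(\eta_{k+1}n,\eta_kn]$ has $|M|_*\le C_0/k_0$. Let $A$ be the part with larger indices, so that $|A|_2\le C_0/\eta_k$. Write
$$
X=A+M+B,\qquad C=M+B,\qquad C^\flat=R_k\psi(C/R_k),\qquad C^\sharp=C-C^\flat.
$$
The first bracket in (4.2) is at least $\lambda|X_\perp-A|_*-(W^\epsilon,C)$.

On the support of $C^\sharp$, entrywise,
$$
\mathcal B(E-X,Z^\epsilon)\ge|X-E|+Z^\epsilon(X-E)-h\ge\tfrac12|C^\sharp|+W^\epsilon C^\sharp-(2|A|+2|E|+h).
$$
This support has density at most $2C_0/(\eta_kR_k)$. Choose $R_k$ so large that the last term contributes at most $\epsilon$ to the average w.h.p. The two brackets sum to at most $2\epsilon$ w.h.p., and so
$$
\lambda|X_\perp-A|_*+\tfrac12|C^\sharp|_1\le3\epsilon+(W^\epsilon,C^\flat).\tag{4.3}
$$

To bound the last term, first fix a deterministic $B$. By (G2) and (G3),
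$$
\sup_{|M|_*\le C_0/k_0}\big(W^\epsilon,\,R_k\psi((M+B)/R_k)\big)
$$
has mean at most $4KC_0/k_0\le\epsilon$. By (G1), it exceeds $2\epsilon$ with probability at most $2\exp(-\epsilon^2mn/(2K^2R_k^2))$.

We now cover the possible matrices $B$. The component $X_T$ lies in a space of dimension at most $2rm$, and $\|X_T\|_F\le C_0mn$. It therefore has an $\epsilon/2$-net for $|\cdot|_2$ of size $\exp(O(rm\log m))=\exp(o(mn))$.

Split $B_\perp$ into SVD blocks with indices in $(2^{-l-1}n,2^{-l}n]$, where $2^{-l}\le\eta_{k+1}$. Block $l$ has rank at most $2^{-l}n$ and $|\cdot|_2$-norm at most $C_02^{l+1}$. The matrices of rank at most $j$ in a Frobenius unit ball have a $t$-net of size $(C/t)^{O(jm)}$ [5]. Cover block $l$ to accuracy $\epsilon2^{-l-1}$. This gives an $\epsilon$-net for $B$ whose logarithmic size is at most
$$
o(mn)+C'mn\sum_{2^{-l}\le\eta_{k+1}}2^{-l}\log(C'4^l/\epsilon).
$$

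Choose $\eta_{k+1}$ so small that a union bound over this net applies. Then $(W^\epsilon,C^\flat)\le3\epsilon$ w.h.p., simultaneously for all $k<k_0$. The lemma follows from (4.3) with $A'=A+C^\flat$, after rescaling $\epsilon$. ∎

By Lemmas 4.1 and 4.2, both $(W^\epsilon-W,X_\perp)$ and $(Z^\epsilon-Z,X)$ are arbitrarily small w.h.p. when $\epsilon$ is small. Letting $\epsilon\to0$ in (4.2) and using (2.2), we find that every near-optimal $X$ satisfies
$$
\lambda|X_\perp|_*-(W,X_\perp)=o_P(1),\quad \operatorname{av}\mathcal B(E-X,Z)=o_P(1),\quad (Z,X)\le\lambda J(X)+o_P(1).\tag{4.4}
$$

## 5. Optimal Solutions of RPCP and SPCP

**Theorem 5.1.** *Suppose that the chosen solution of (1.2) is accessible. Then every near-optimal $X$ satisfies*
$$
|X-X^*|_1=o_P(1),\qquad |X_\perp-X^*|_*=o_P(1).
$$

*Proof.* **Step 1: one linear inequality.** Take a solution with the same $h$ and a weight $\lambda'<\lambda$, and mark its objects with primes. Since $\Phi=\Phi'+(\lambda-\lambda')J$, the results above give, up to $o_P(1)$,
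$$
v'+(\lambda-\lambda')J(X)\le\Phi(X)\le\Phi(X^{*\prime})\le v'+(\lambda-\lambda')\nu'.
$$
Accessibility allows $\nu'\to\nu$, so $J(X)\le\nu+o_P(1)$. By (3.5) and (4.4),
$$
(Z,X-X^*)\le o_P(1).\tag{5.1}
$$

**Step 2: monotone solutions.** Suppose that $X$ is a function of $E$ and that each $X_{ij}$ is nondecreasing in $E_{ij}$. Work at a uniformly random position and omit the indices. Where $|Z|<1$, we have $X^*=E-hZ$. Thus (4.1) and (4.4) imply, for each small $\epsilon>0$,
$$
\mathbb P(|Z|\le1-\epsilon,\ |X-X^*|>\epsilon)\to0.\tag{5.2}
$$

Consider the event
$$
\mathcal E=\{Z=1,\ X<X^*-(2b+1)\epsilon,\ |G|\le R\}.
$$
Resample the entry of $E$ at this position, and mark the new values with tildes. The entry of $G$ does not change. Since $f>0$, conditionally on $\mathcal E$ we have $\tilde Z\in[1-2\epsilon,1-\epsilon]$ with probability bounded below uniformly in $n$. In that case $\tilde E<E$, and monotonicity gives
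$$
\tilde X\le X<X^*-(2b+1)\epsilon\le\tilde X^*-\epsilon.
$$
The resampled matrix has the original law, so (5.2) forces $\mathbb P(\mathcal E)\to0$. The case $Z=-1$ is symmetric.

The events $|G|>R$ and $1-\epsilon<|Z|<1$ have small limiting probability for large $R$ and small $\epsilon$. Hence $|X-X^*|-Z(X-X^*)\to0$ in probability at the random position. Lemma 4.2 lets us average this statement, and (5.1) gives $|X-X^*|_1=o_P(1)$.

**Step 3: arbitrary near-optimal solutions.** Let $\Psi(M)=\operatorname{av}\sqrt{1+M^2}$, with the square taken entrywise. Choose $\eta\to0$ so slowly that $\Phi(X)-\min\Phi+1/m=o_P(\eta)$. Let $X^\pm$ be global minimizers, chosen as measurable functions of $E$, of
$$
M\mapsto\Phi(M)\pm\eta\Psi(M)+m^{-1}\Psi(E-M).
$$
By (2.3) they exist and satisfy $|X^\pm|_1=O_P(1)$. They are therefore near-optimal.

They are also monotone, by the exchange argument of [20], which does not need convexity of the whole objective. Indeed, $E_{ij}$ enters only through $u(E_{ij}-M_{ij})$, where $u(y)=\ell_h(y)+m^{-1}\sqrt{1+y^2}$ is strictly convex. If observations $y<y'$ give fitted entries $x,x'$, adding the two optimality inequalities yields
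$$
u(y-x)+u(y'-x')\le u(y-x')+u(y'-x).
$$
Strict convexity forces $x\le x'$.

Step 2 now gives $\Psi(X^\pm)=\Psi(X^*)+o_P(1)$. Comparing $X^\pm$ with $X$ in the perturbed problems gives $\pm\Psi(X^\pm)\le\pm\Psi(X)+o_P(1)$. So $\Psi(X)=\Psi(X^*)+o_P(1)$ for every near-optimal $X$.

The midpoint $(X+X^*)/2$ is also near-optimal. Therefore
$$
\Psi(X)+\Psi(X^*)-2\Psi((X+X^*)/2)=o_P(1).
$$
Strict convexity of $\sqrt{1+y^2}$ and Lemma 4.2 give $|X-X^*|_1=o_P(1)$.

**Step 4: the nuclear norm.** Since $r=o(n)$, we have $|X_T^*|_*=o_P(1)$. It thus suffices to bound $\Delta=(X-X^*)_\perp$. Define
$$
\beta_W(M)=\frac{\|W^\top M-M^\top W\|_*}{mn}\le2\min\{|W|_{\rm op}|M|_*,\ |W|_2|M|_2\}.
$$
For unit vectors $x,y$, we have $\|W^\top x-\Lambda y\|^2\le2\Lambda(\Lambda-x^\top Wy)$. Apply this to the singular pairs of $X_\perp$. Cauchy–Schwarz and (4.4) give
$$
\beta_W(X_\perp)^2\le8\lambda|X_\perp|_*\big(\lambda|X_\perp|_*-(W,X_\perp)\big)=o_P(1).
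$$
Also $\beta_W(\bar X)=0$. Hence $\beta_W(\Delta)=o_P(1)$.

For some $\eta\to0$ and some constant $C_1$, w.h.p. $\Delta$ belongs to
$$
\mathcal T=\{M_\perp:\ |M|_1\le\eta,\ |M_\perp|_*\le C_1\}.
$$
With $\Gamma^t=t\psi(\Gamma/t)$, (2.1) gives
$$
\omega(\mathcal T)\le(t+o(1))\eta+C_1\mathbb E|\Gamma-\Gamma^t|_{\rm op}.
$$
A centered i.i.d. matrix $H$ satisfies $\mathbb E|H|_{\rm op}\le C(\mathbb EH_{11}^4)^{1/4}$ [14]. Letting $n\to\infty$ and then $t\to\infty$, we obtain $\omega(\mathcal T)\to0$.

Fix $\epsilon>0$. By (G2) and Lemma 4.2, there are a constant $R$ and a deterministic set $\mathcal K\subset\{|M|_2\le R\}$ of size $\exp(o(mn))$ such that, w.h.p., $|\Delta-M|_*\le3\epsilon$ for some $M\in\mathcal K$.

By tameness and projection, choose a Lipschitz map $W'(\Gamma)$ that commutes with signed permutations, has $|W'|_{\rm op}\le\lambda$, and satisfies $|W'-W|_2\le\epsilon/R$ w.h.p. By symmetry its entries are uncorrelated with a common variance $\zeta'^2$. We may assume $\zeta'^2\ge2\zeta^2/3$.

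If $M$ is deterministic with polar factor $O$, then
$$
\mathbb E\langle W'^\top M-M^\top W',\,W'^\top O-O^\top W'\rangle=2(n-1)\zeta'^2\|M\|_*.
$$
The second matrix has spectral norm at most $2\Lambda$. So for large $n$, $\mathbb E\beta_{W'}(M)\ge c_0|M|_*$ with $c_0=\gamma\zeta^2/(2\lambda)$.

The variable $\beta_{W'}(M)$ is $O((mn)^{-1/2})$-Lipschitz in $\Gamma$. By (G1) and a union bound, w.h.p. all $M\in\mathcal K$ satisfy
$$
c_0|M|_*\le\beta_{W'}(M)+\epsilon\le\beta_W(M)+3\epsilon.
$$
Consequently $c_0|\Delta|_*\le(3+6\lambda+3c_0)\epsilon+o_P(1)$. Since $\epsilon$ is arbitrary, the proof is complete. ∎

*Proof of Theorem 1.1.* We first show that (1.2) has only one solution for each $h\ge0$. By Lemma 2.1 there is an accessible one. The matrix $X^*$ of any other solution is near-optimal for the same $\Phi$. By Theorem 5.1, the two solutions give the same law of $\sigma(s-\theta)_+$.

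If this law is the point mass at zero, both solutions are given by (2.4). Otherwise the law determines $\theta$, through its mass at zero or, if that mass vanishes, through the ratio of the endpoints of its support. Lemma 2.1(a) then determines $(c,\tau)$. In particular, every solution with $h\ge0$ is accessible.

Now take a solution of (1.2)–(1.3). Put $\hat X=\hat L-L^0$ and $\hat N=D-\hat L-\hat S$. Up to a positive factor and an additive constant, the objective in (1.1) is $\lambda J(L-L^0)+|S|_1$. The pair
$$
(L^0+X^*,\ E-X^*-tZ),\qquad t=\delta/\|Z\|_F=h+o_P(1),
$$
is feasible. Since $\ell_h(E-X^*)=|E-X^*-hZ|+hZ^2/2$, comparison with this pair gives
$$
\lambda J(\hat X)+|\hat S|_1\le v-h\zeta^2/2+o_P(1).\tag{5.3}
$$

If $d=0$, then $h=0$ and $|\hat N|_1\to0$, so $\hat X$ is near-optimal.

If $d>0$, then $|\hat N|_2^2/(2h)\le h\zeta^2/2+o(1)$. The function $y\mapsto|u-y|+y^2/(2h)$ is $1/h$-strongly convex, with minimum $\ell_h(u)$ at $y=h\psi(u/h)$. Hence (5.3) implies
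$$
\Phi(\hat X)+\frac1{2h}\big|\hat N-h\psi((E-\hat X)/h)\big|_2^2\le v+o_P(1).\tag{5.4}
$$
Again $\hat X$ is near-optimal.

Theorem 5.1 gives part 1. It also gives part 2, because $\hat L-\hat X_\perp=L^0+\hat X_T$ has rank at most $2r=o(n)$.

Part 2 holds for every solution of (1.2)–(1.3), so all these solutions give the same law of $\sigma(s-\theta)_+$. They therefore coincide, as above; in case (2.4), equation (1.3) fixes $h$. The threshold statement follows from Lemma 2.1(c).

For part 3, (5.4) and Theorem 5.1 give $|\hat N-hZ|_2=o_P(1)$. Thus the absolute entries of $\hat N$ have limit law $h|z|$, and the singular values of $\hat N/\sqrt m$ have limit law $hw$. The largest atoms of these laws have masses $1-p$ and $\mathbb P(s>\theta)$, respectively.

By the KKT conditions, a multiple of $\hat N$ lies in $\Lambda\,\partial\|\hat L\|_*\cap\partial\|\hat S\|_1$. So $\hat N$ has at least $\|\hat S\|_0$ entries of equal magnitude and at least $\operatorname{rank}\hat L$ equal singular values. This proves both upper bounds.

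The lower bound on the rank is in part 2. The lower bound on the support holds because the entries of $\hat S=E-\hat X-\hat N$ have limit law $e-\tau g-cz$, which is nonzero with probability $1-p$. ∎

The same proof gives parts 1 and 2 for all feasible pairs whose objective value in (1.1) is within $o_P(n\sqrt m)$ of the optimum.

## 6. Results for Tall and Square Matrices

*Proof of Corollary 1.2.* Put $\varepsilon=\sqrt\gamma$. The variable $(s-1)/\varepsilon$ lies in $[-1,1]$ and converges in law to $x$. Consider solutions of (1.2) with $\lambda=1$ and $\theta\le s_+$. Since $\zeta<1$, we have $(\theta-1)/\varepsilon\in[-1,1]$. Pass to a subsequence on which this ratio converges to some $t$. Then
$$
1-\zeta^2=2\varepsilon\,\mathbb E(t-x)_++o(\varepsilon),\qquad \alpha=\varepsilon\,\mathbb E(x-t)_++o(\varepsilon).
$$

Also $\mathbb E[sw]\to1$, so $\mathbb E[gz]\to0$. By (2.6), $z-\operatorname{sgn}(e-\tau g)\to0$ in probability. As $-\mathbb E[g\operatorname{sgn}u_\tau]$ is continuous and positive on $(0,\infty]$, it follows that $\tau\to0$ and then $c\to0$.

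The density of $e-\tau g$ thus tends to $f(0)$ uniformly on $[-c,c]$. Therefore
$$
p\sim2f(0)c,\qquad 1-\zeta^2\sim\tfrac43f(0)c,\qquad \kappa,\sigma\to\frac1{2f(0)}.
$$
Since $h=c-\alpha\kappa$, we obtain
$$
2f(0)\,h\zeta/\varepsilon\to3\,\mathbb E(t-x)_+-\mathbb E(x-t)_+=3t+2\,\mathbb E(x-t)_+.
$$
The right side increases strictly from $-1$ to $3$ on $[-1,1]$. Taking $\theta=s_+$ gives the limit of $d_c/\sqrt\gamma$. Taking $h\zeta=\varepsilon\bar\delta$ identifies $t$ as the root of (1.4).

Finally, $X^*\approx\bar X$ gives $\mathbb E(\tau g+bz)^2=\sigma^2\mathbb E(s-\theta)_+^2$, which yields the variance limit. For $\bar\delta=0$, the root is $t\approx-0.2288$, and
$$
\mathbb P(x>t)=\frac{\arccos t-t\sqrt{1-t^2}}{\pi}\approx0.644. \qquad ∎
$$

Table 1 lists rounded solutions of the scalar equations for $\lambda=1$ and $e\sim\mathcal N(0,\varrho^2)$. They are evaluations of the formulas, not simulations.

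**Table 1.** Limiting values for Gaussian noise.

| Quantity | $\gamma=1$ | $\gamma\to0$ |
|---|---|---|
| Threshold value of $\delta/(n\varrho)$ | 0.95 | 3.76 |
| $\mathbb P(s>\theta)$ at $d=0$ | 0.56 | 0.644 |
| Variance of the limiting error at $d=0$ | $0.28\,\varrho^2$ | $0.394\,\gamma\varrho^2$ |

For square matrices, $\delta$ must reach about 95% of $\|E\|_F$ before the rank becomes $o(n)$. For tall matrices, the threshold is of order $n\varrho$, far below $\|E\|_F\sim\sqrt{mn}\,\varrho$.

The rule $\delta=(n+\sqrt{8n})^{1/2}\varrho$, used in the random experiments of [2], corresponds to $d=0$. The last row of the table is consistent with the nearly noiseless backgrounds seen in their video experiment. The ranks 1 and 84 reported there belong to iterates stopped at finite tolerances, and our results do not predict them.

## 7. Conclusion

We determined how the optimal solutions of RPCP and SPCP distribute dense noise, and located the tolerance below which they cease to have low rank. For tall data, an almost noiseless $\hat L$ can have rank proportional to $n$.

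Three points are not settled here.

- At $d=0$, we obtain the limiting singular value law but only a lower bound on the exact rank, since further singular values of size $o(\sqrt m)$ are not excluded.
- The error law converges in Wasserstein-1 distance. Its variance is therefore only proved to be an asymptotic lower bound for the mean squared error.
- Matrices $L^0$ of rank proportional to $n$ are outside (A2).

## Appendix A. Proof of Lemma 3.1

The diagram calculus and the separator count below follow ideas from [1, 13]. The maps in the lemma are Lipschitz, and so is the vector of singular values. It therefore suffices to treat finite combinations of diagrams. We normalize $\tau=\sigma=1$.

Expand a moment according to *patterns*, that is, partitions of the vertices into classes with equal labels. A pattern contributes zero unless every edge of the quotient graph occurs at least twice. Otherwise, before normalization, it contributes $O(m^{k})$, where $k$ is the number of classes with free labels.

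**Part (a).** Consider a product of the $(1,1)$ entries of long diagrams with $I$ non-root vertices in total. Each such vertex must share its class with a vertex of another diagram. The normalization is $m^{-I/2}$, so only patterns in which all these classes are pairs survive.

If $x$ is paired with $x'$, the edges at $x$ must coincide with those at $x'$. Their non-root neighbors are then paired as well. By connectivity, the two diagrams are identified by a root-preserving isomorphism. The limiting moments thus obey Wick's formula. Since these entries do not involve $E_{11}$, the first assertion follows.

Let $G^{[k]}$ be the part of the entrywise $k$th power of $G$ in which all non-root vertices are distinct. Its mixed moments obey Wick's formula with pairings inside a factor $G^{[k]}$ forbidden. This is the moment formula for the Hermite polynomial $H_k$ [12]. Expanding the square of the difference gives $G^{[k]}\approx H_k(G)$.

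For $k\ge2$, $G^{[k]}$ is a combination of wide diagrams. For every $k\ge0$, so is its entrywise product with a bounded centered function of $E$, since this adds an edge between the roots.

Now expand $\varphi(e,g)=\sum_k\varphi_k(e)H_k(g)$ in $L^2$. Each $\varphi_k$ is bounded, and $\mathbb E\varphi_0=\mathbb E\varphi_1=0$. Splitting $\varphi_k$ into its mean and its centered part shows that every partial sum, evaluated at $(E,G)$, belongs to $\mathcal Y$. All moments of $G_{11}$ converge, so the seminorm of the remainder equals its $L^2$ norm at $(e,g)$. This proves (a).

**Part (b).** For matrices $A_1,\dots,A_{2l}$ of wide diagrams, consider
$$
m^{-l}n^{-1}\,\mathbb E\operatorname{tr}(A_1A_2^\top\cdots A_{2l-1}A_{2l}^\top).\tag{A.1}
$$
The diagrams are glued into a cycle at their roots, which we call joints. Let $I$ be the total number of non-root vertices.

*Claim.* A contributing pattern has at most $I/2+l+1$ classes. Equality holds exactly when:

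- the joints traverse a tree, using each edge twice;
- the two diagrams on each edge are identified by a root-preserving isomorphism;
- there are no other identifications.

To prove the claim, note that every class occurs in at least two diagrams. Call an occurrence *first*, *last* or *middle* according to its place in the order $1,\dots,2l$. Within one diagram, no edge joins a first vertex to a last vertex, since that edge would occur only once.

For $1<t<2l$, the entry root of diagram $t$ is not first, and its exit root is not last. So every path between them contains a middle vertex. There are thus at least $2l-2$ middle occurrences among the $I+4l$ occurrences. Each class has exactly two other occurrences, which gives the bound.

Suppose equality holds. For $l=1$ the two diagrams coincide, so let $l>1$. Each diagram with $1<t<2l$ has exactly one middle vertex. This vertex lies on every path between the roots, so by wideness it is a root. The same holds after any rotation or reversal of the cyclic order.

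Take the largest $t<2l$ whose exit root is first. That root is last in diagram $t+1$. Indeed, either $t+1=2l$, or the exit root of diagram $t+1$ is its unique middle vertex. Hence some joint $y$ occurs in only two diagrams. Rotate the order so that these are diagrams 1 and 2, running from $x$ to $y$ and from $y$ to $x'$.

The middle vertex of diagram 2 is then $x'$. Deleting it leaves a connected graph that contains the last vertex $y$, so all the remaining vertices are last. Thus every class of diagram 2 occurs in diagram 1, and exactly one of them, $x'$, also occurs elsewhere.

Reversing the order gives the same statement for diagram 1 and $x$. Therefore $x=x'$, and the two diagrams have the same classes. They also have the same edges, since each of their edges has an endpoint that occurs nowhere else. Removing both diagrams leaves a pattern that attains the bound for $l-1$. Induction gives the stated form. The converse is a direct count, so the claim is proved.

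Only these patterns survive in (A.1). Each tree contributes a power of $\gamma$ times the product of the limiting entry covariances of the paired matrices. By multilinearity, all such limits for $Y$ and $Y'$ agree with those for i.i.d. entries having the same covariances. In particular, the singular value moments converge to those of $s$.

For odd $k$, let $Y^{(k)}$ be the part of $m^{-(k-1)/2}YY^\top\cdots Y$, with $k$ factors, in which all vertices are distinct. For $k\ge3$ it is a combination of long diagrams. In a surviving pattern, this restriction only says that the joints of these $k$ factors are distinct. So the comparison with i.i.d. matrices extends to products containing $Y^{(k)}$.

Two self-avoiding paths in a tree with the same endpoints coincide. Hence
$$
\lim\mathbb E(Y^{(k)},Y'^{(j)})=\mathbf 1_{k=j}\,\gamma^{(k-1)/2}\rho^k.\tag{A.2}
$$

Next, there are odd polynomials $P_k$ of degree $k$, depending only on $\gamma$, such that
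$$
Y^{(k)}\approx\sqrt m\,P_k(Y/\sqrt m),\tag{A.3}
$$
where $P_k$ acts on singular values. By the comparison above, it suffices to check this for a matrix $Y$ of independent signs.

In that case, let $Q_k$ be the matrix of sums over nonbacktracking walks of length $k$ starting at a row, as in [10]. Then $Q_1=Y$, $Q_2=YY^\top-nI$, and for $k\ge2$,
$$
Q_{k+1}=\begin{cases}Q_kY-(m-1)Q_{k-1},&k\text{ even},\\ Q_kY^\top-(n-1)Q_{k-1},&k\text{ odd}.\end{cases}
$$
Thus, for odd $k$, $m^{-k/2}Q_k$ is a monic odd polynomial in $Y/\sqrt m$ with convergent coefficients. A nonbacktracking walk in a tree is self-avoiding, so the claim gives $m^{-(k-1)/2}Q_k\approx Y^{(k)}$. This proves (A.3).

By (A.2) and (A.3), the polynomials $\gamma^{-(k-1)/4}P_k$ are orthonormal for the law of $s$. They are complete, because this law has compact support in $[0,\infty)$ and no atom at zero. Let $\chi_k$ be the coefficients of $\chi$ in this basis, with $\chi_k=0$ for even $k$. The hypothesis gives $\chi_1=0$. Hence $F(Y)$ is the $[\![\cdot]\!]$-limit of the partial sums of
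$$
\sum_{k\ge3}\chi_k\,\gamma^{-(k-1)/4}\,Y^{(k)}.
$$
So $F(Y)\in\mathcal G$, and (3.2) follows from (A.2). ∎
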